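\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\av}[1]{\langle #1\rangle_k}
\DeclareMathOperator{\Tr}{Tr}

\title{Multi-view Clustering with General Entrywise Views:\\
Spiked Tensor Equivalence and Exact Performance Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

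\begin{abstract}
We determine the information-theoretic limit of clustering a high-dimensional
two-class Gaussian mixture from views that may be nonlinear, unknown and
arbitrarily numerous. Whenever the views treat the entries of the data matrix
symmetrically, we prove that they carry the same information as a Gaussian
rank-one tensor whose third factor is the latent noise. Under a self-averaging
condition, this gives an exact formula for the mutual information and the
clustering threshold. We also obtain the exact performance of every method that
denoises the entries symmetrically and then computes a singular vector. For
unknown Lipschitz views, a polynomial-time method of this kind reaches the
threshold of an oracle that knows the views. In particular, the nested
matrix-tensor model has no computational gap at constant signal-to-noise ratio.
For categorical views, all such methods can fail at every separation although the
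optimal threshold is finite.
\end{abstract}

\section{Introduction}

Multi-view data record the same individuals several times, through sensors whose
responses are seldom known. The views form a tensor, which one can analyze as a
whole or first collapse into a matrix. How much the second option loses is a basic
question about tensor methods, and exact answers are rare.

A natural setting for this question consists of $n$ individuals in dimension $p$,
with labels $y\in\{\pm1\}^n$ and cluster centers $\pm\mu$, observed through $m$ views
\begin{equation}\label{eq:views}
X_k=f_k(M)+W_k,\qquad M=\mu y^\top+Z,\qquad k=1,\dots,m,
\end{equation}
where $Z$ and the $W_k$ are standard Gaussian matrices. The case $f_k(M)=h_kM$ is
the \emph{nested matrix-tensor model} of \citet{seddik}. For $p,n,m$ of the same
order, \citet{lebeau} showed that unfolding along the mode of the individuals
requires $\|h\|$ of order $n^{1/4}$, while a best rank-one approximation, which is
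NP-hard in general, works with $\|h\|$ of order one. They left open whether an
efficient method works in the latter regime, and what happens for general $f_k$.
They also compared two particular estimators rather than classes of methods.

We address these questions for view functions that act entrywise, and more generally
for any random mechanism that treats the entries of $M$ symmetrically. Our
contributions are the following.
\begin{itemize}
\item Every such model has asymptotically the same mutual information as a spiked
tensor $\mu\otimes y\otimes v+G$, in which $v$ is a vector of latent noise, itself
observed through the views (Theorem~\ref{thm:equiv}). No regularity or
independence is required of the views.
\item We solve this tensor model. The mutual information and the clustering
threshold depend on the views through one monotone function, which measures how
well pure noise can be reconstructed from them (Theorem~\ref{thm:formula}).
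\item Every symmetric denoiser turns the data into a standard spiked matrix
(Theorem~\ref{thm:matrix}). This gives the performance of a whole class of matrix
methods.
\item For unknown Lipschitz views, an efficient matrix method reaches the oracle
threshold whenever $m=o(np)$, a condition that cannot be relaxed
(Theorem~\ref{thm:lipschitz} and Proposition~\ref{prop:many}). For categorical
views, the gap between this class and the optimal method is infinite
(Theorem~\ref{thm:categorical}).
\end{itemize}

\paragraph{Related work.}
The closest results concern channel universality. When a low-rank matrix is observed
through a \emph{known, memoryless} and regular channel, only the Fisher information
of the channel matters. This was conjectured by \citet{lesieur} and proved for the
mutual information by \citet{krzakala}. There are counterparts for spectral methods
\citep{perry}, for channels with zero Fisher information \citep{mergny}, for
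functions of low coordinate degree \citep{kunisky} and for tensors
\citep{rossetti}. \citet{montanari} adapt to an unknown law of additive noise.
Here the channel may be unknown and have arbitrary memory. Fisher information then
no longer determines the answer, and Theorems~\ref{thm:equiv} and~\ref{thm:formula}
identify what replaces it. Recent sharp thresholds for multi-view and multi-modal
spiked models \citep{tabanelli,du,yang} concern specified Gaussian observation
models.

Our proofs use Lindeberg's replacement scheme (see \citealp{chatterjee}, for
exchangeable variables), an estimate of \citet{han} on permutation mixtures, and
adaptive interpolation \citep{barbiermacris,barbierglm}. Treating a tensor one
factor at a time follows \citet{layered}. Formulas for non-product priors were
obtained by \citet{chen}, assuming that the free energy of the full model
concentrates.

\paragraph{Proofs.} The appendices contain the proofs, in the order of the statements.

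\section{Views, Information and Random Matrices}

\subsection{General Notations}

We let $n\to\infty$ with $p/n\to\alpha\in(0,\infty)$, set $N=pn$, and identify
$p\times n$ matrices with vectors indexed by $[N]=\{1,\dots,N\}$. The Euclidean or
Frobenius norm is $\|\cdot\|$, and $s_1\ge s_2\ge\cdots$ denote singular values. The
letters $g$ and $G$ stand for standard Gaussian scalars, vectors or tensors,
independent of everything else. Mutual information is written $I(\cdot\,;\cdot)$ and
is measured in nats. The \emph{alignment} of a unit vector $\hat y$ is
$(\hat y^\top y)^2/n$.

\subsection{View Mechanisms}

\begin{definition}
A \emph{view mechanism} is a Markov kernel $\gK$ from $\R^N$ to $\mathcal X^N$, where
$\mathcal X$ is a standard Borel space, such that $X\sim\gK(\cdot\mid M)$ implies
$X\circ\pi\sim\gK(\cdot\mid M\circ\pi)$ for every permutation $\pi$ of $[N]$. Both
$\gK$ and $\mathcal X$ may depend on $n$.
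\end{definition}

\begin{example}
Model~\eqref{eq:views} is a view mechanism with $\mathcal X=\R^m$ as soon as the
$f_k$ act entrywise. Its $N$ outputs are the mode-3 fibers of the data tensor. The
curve $f=(f_1,\dots,f_m):\R\to\R^m$ may be known, or unknown and drawn from any prior.
The definition also allows unknown noise laws, entries missing according to their
values, ranks, and data-dependent quantization. It excludes maps such as
$M\mapsto A_kM$, which use the row structure of $M$.
\end{example}

\subsection{Tools}

Let $x$ be a random vector, $A$ any observation, and $\Sigma_t$ the covariance of $x$
given $A$ and $\sqrt t\,x+g$. The function $\mathcal I(t)=I(x;\sqrt t\,x+g\mid A)$
satisfies \citep{guo,payaro}
\begin{equation}\label{eq:immse}
\mathcal I'(t)=\tfrac12\E\Tr\Sigma_t,\qquad \mathcal I''(t)=-\tfrac12\E\Tr\Sigma_t^2 .
\end{equation}
For $\gamma>\sqrt\alpha$, define
\[
\Lambda(\gamma)=\frac{(1+\gamma)(\alpha+\gamma)}{\gamma},\qquad
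\zeta(\gamma)=\frac{\gamma^2-\alpha}{\gamma(\gamma+1)},
\]
and set $\Lambda(\gamma)=(1+\sqrt\alpha)^2$ and $\zeta(\gamma)=0$ for
$\gamma\le\sqrt\alpha$.

\begin{lemma}[{\citealp{benaych}; \citealp[Theorems 2.2 and 2.3]{ding}}]\label{lem:bbp}
Let $\Gamma\in\R^{p\times n}$ have i.i.d.\ entries with mean $0$, variance $1$ and
each moment bounded uniformly in $n$. Let $u,w$ be deterministic unit vectors,
$\gamma_n\to\gamma\ge0$ and $A=\sqrt{n\gamma_n}\,uw^\top+\Gamma$. In probability,
$s_1(A)^2/n\to\Lambda(\gamma)$ and $s_2(A)^2/n\to(1+\sqrt\alpha)^2$. If
$\gamma>\sqrt\alpha$, the top right singular vector $\hat w$ satisfies
$(\hat w^\top w)^2\to\zeta(\gamma)$.
\end{lemma}

\begin{lemma}[{\citealp[Corollary 1.3]{han}}]\label{lem:hnw}
There are universal constants $c,C>0$ with the following property. Let
$\theta\in\R^N$ satisfy $\|\theta\|_\infty\le c$, let $P$ be the law of a uniformly
random permutation of $\theta+g$, and let $\bar P=\frac1N\sum_k\gN(\theta_k,1)$. Then
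$\chi^2(P\,\|\,\bar P^{\otimes N})\le C\|\theta\|_\infty^4$.
\end{lemma}

\section{Main Results}

Fix a separation $\lambda>0$. Let $y$ be uniform on $\{\pm1\}^n$, let $\mu$ be uniform
on the sphere of radius $\sqrt\lambda$ in $\R^p$, and let $Z$ be standard Gaussian, all
independent. We observe
\begin{equation}\label{eq:model}
X\sim\gK(\cdot\mid M),\qquad M=\mu y^\top+Z .
\end{equation}
The entries of $\mu y^\top$ have variance $\sigma^2=\lambda/p$. We compare
\eqref{eq:model} with a \emph{reference model}, independent of $(\mu,y)$, in which the
same mechanism receives pure noise of the same variance:
\begin{equation}\label{eq:reference}
\xi^\circ\sim\gN\big(0,(1+\sigma^2)I_N\big),\qquad O\sim\gK(\cdot\mid\xi^\circ),\qquad
v=\xi^\circ/\|\xi^\circ\| .
\end{equation}

\subsection{The Equivalent Tensor Model}

By \emph{side information} we mean the output $S$ of any further independent channel
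with input $(\mu,y)$.

\begin{theorem}[Spiked Tensor Equivalence]\label{thm:equiv}
Let $T=\mu\otimes y\otimes v+G\in\R^{p\times n\times N}$. Uniformly over all view
mechanisms and all side information $S$,
\[
I(\mu,y;X\mid S)=I(\mu,y;T\mid O,S)+o(n).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:equiv}.\end{proof}

On the right-hand side, the views never touch the signal. They only supply a prior on
the third factor of a spiked tensor, namely the law of $v$ given $O$. To see why, split
the data into the unordered collection of fibers and their positions in the matrix. The
collection says almost nothing about the labels. Given its latent values
$\xi_1,\dots,\xi_N$, position $(i,j)$ receives the $a$-th one with probability roughly
proportional to $1+\mu_iy_j\xi_a$. To second order, one draw from this law is as
informative as the Gaussian vector $\mu_iy_j\,\xi/\sqrt N+g$.

\subsection{Optimal Performance}

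For $s>0$, let $\hat v_s=\E[v\mid O,\sqrt{ns}\,v+g]$. The additional observation is
very weak, as it carries $O(n)$ nats about $N$ entries.

\begin{definition}
A sequence of mechanisms has \emph{reconstruction profile} $q:(0,\infty)\to[0,1]$ if
$\|\hat v_s\|^2\to q(s)$ in probability for almost every $s$.
\end{definition}

Since $\E\|\hat v_s\|^2$ is nondecreasing in $s$, we take $q$ nondecreasing. For the
same reason, these expectations always converge along a subsequence, so the definition
asks only for self-averaging. We verify it for each model of Section~\ref{sec:gaps}.
For $x\in[0,1)$ and $z\in[0,1]$, set
\begin{gather*}
\psi(r)=\E\log\cosh(r+\sqrt r\,g)-\frac r2,\qquad
c(z)=\frac12\int_0^\infty\big(z-q(s)\big)_+\,\mathrm ds\in[0,\infty],\\
\Phi_t(x,z)=\psi(txz)+\frac\alpha2\big(x+\log(1-x)\big)-c(z),\qquad
F(t)=\max_{x,z}\Phi_t(x,z).
\end{gather*}
Let $\lambda_c=\inf\{t:F(t)>0\}$, and let $\zeta_\star$ be the largest value of
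$2\psi'(\lambda xz)$ over the maximizers of $\Phi_\lambda$.

\begin{theorem}[Mutual Information and Phase Transition]\label{thm:formula}
Suppose that the mechanisms have profile $q$.
\begin{enumerate}
\item[(i)] $\displaystyle\frac1nI(\mu,y;X)\to\frac12\int_0^\lambda q(s)\,\mathrm ds-F(\lambda)$.
\item[(ii)] Every estimator based on $X$ has expected alignment at most
$\zeta_\star+o(1)$. For every $\varepsilon>0$, some estimator based on $X$ and
$\sqrt\varepsilon\,y+g$ has expected alignment at least $\zeta_\star-o(1)$.
\item[(iii)] If $\lambda<\lambda_c$, then $\zeta_\star=0$, so no estimator is correlated
with $y$. If $\lambda>\lambda_c$, some estimator based on $X$ alone has expected
alignment bounded away from zero.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:formula}.\end{proof}

If $q$ is a constant $q_0$, then $c$ vanishes on $[0,q_0]$ and is infinite beyond. In
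that case $F$ is the free energy of an ordinary Gaussian mixture with separation
$\lambda q_0$ \citep{miolane}. By \eqref{eq:immse}, $\psi(r)\le r^2/4$ and
$\psi(r)\sim r^2/4$ as $r\to0$. Likewise $x+\log(1-x)\le-x^2/2$, with equivalence at
$0$. Hence
\begin{equation}\label{eq:flat}
q\equiv q_0\quad\Longrightarrow\quad\lambda_c=\sqrt\alpha/q_0 .
\end{equation}
For a general profile, choosing $z=q(0^+)$ shows that
$\lambda_c\le\sqrt\alpha/q(0^+)$. The inequality can be strict, because the cluster
structure can help to identify the views.

\subsection{Estimation with a Denoised Matrix}

Fix a constant $B$. A \emph{denoiser} is a possibly randomized map
$D:\mathcal X^N\to[-B,B]^N$ that commutes in law with permutations, and whose output has
empirical mean $0$ and variance $1$. It may learn anything from the collection of fibers,
at any computational cost, but it ignores their positions. The associated \emph{matrix
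method} returns the top right singular vector of the $p\times n$ matrix $D(X)$. After
clipping, this covers weighted means of the views with weights learned from the mode-3
unfolding, as well as PCA after any transformation of the fibers. It does not cover the
mode-2 unfolding. Let $\rho=\frac1N\sum_kD(X)_kM_k$ be the correlation of the output with
the latent matrix.

\begin{theorem}[Spike Behavior]\label{thm:matrix}
For any view mechanisms and any denoisers,
\[
\tfrac1ns_1\big(D(X)\big)^2-\Lambda(\lambda\rho^2)\to0,\qquad
\tfrac1n(\hat y^\top y)^2-\zeta(\lambda\rho^2)\to0
\]
in probability, where $\hat y$ is the output of the matrix method. If the mechanisms have
profile $q$, then $\rho^2\le q(0^+)+o_{\Prob}(1)$. In particular, every matrix method
fails when $\lambda\,q(0^+)\le\sqrt\alpha$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:matrix}.\end{proof}

Matrix methods can thus exploit only the initial value of the profile, whereas the
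optimal method exploits its growth as well.

\section{Performance Gaps for Unknown Views}\label{sec:gaps}

We first consider model~\eqref{eq:views} with an entrywise curve $f=f^{(n)}:\R\to\R^m$
that is $L$-Lipschitz for the Euclidean norm, where $L$ is fixed. This is the regime of
constant signal-to-noise ratio, and the nested model corresponds to $f(t)=th$ with
$\|h\|\le L$. With $Z_0\sim\gN(0,1)$, define
\[
q_f=\E\big[\,\E[Z_0\mid f(Z_0)+g]^2\,\big].
\]

\begin{theorem}[Lipschitz Views]\label{thm:lipschitz}
Assume that $q_f\to q_0>0$.
\begin{enumerate}
\item[(i)] When $f$ is known, the profile is $q\equiv q_0$. Hence no estimator is
correlated with $y$ for $\lambda<\sqrt\alpha/q_0$, even if it knows $f$.
\item[(ii)] For every $\varepsilon\in(0,q_0)$ there is a polynomial-time algorithm,
depending only on $\varepsilon$ and $L$, whose alignment is at least
$\zeta\big(\lambda(q_0-\varepsilon)\big)-o_{\Prob}(1)$ whenever $m=o(np)$.
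\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lipschitz}.\end{proof}

The algorithm projects the fibers on a few principal components. It then applies each
function of a fixed finite list to the projected fibers, standardizes the resulting
$p\times n$ matrices, and keeps the one with the largest top singular value.

\begin{remark}
In the nested model, $q_f=\|h\|^2/(1+\|h\|^2)$, and $\zeta(\lambda q_f)$ is the alignment
that \citet[Theorem 4]{lebeau} obtain with $h$ known. It is therefore approached in
polynomial time with $h$ unknown and of constant norm. In this linear case, the first
step of the algorithm is essentially their mode-3 estimator.
\end{remark}

Once $m$ is comparable to $np$, not knowing the views has a statistical price.

\begin{proposition}[Number of Views]\label{prop:many}
Let $f(t)=th$, with $h$ unknown and uniform on the sphere of radius $b>0$ in $\R^m$, and
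let $m/(np)\to\delta>0$. The profile is the constant
$q_\delta=(b^4-\delta)_+/(b^4+b^2)$, which is smaller than $q_f=b^2/(1+b^2)$.
\end{proposition}

Irregular views behave differently. Cut $\R$ into $m$ intervals of equal standard
Gaussian measure, and let $f_1,\dots,f_m$ be their indicator functions, listed in an
unknown and uniformly random order. We observe $X_k=f_k(M)$ without noise. In other
words, each entry is reported as one of $m$ categories whose order has been lost.

\begin{theorem}[Categorical Views]\label{thm:categorical}
If $m/n\to\kappa\in(0,\infty)$, the profile is $q(s)=s/(\kappa+s)$, and
\[
\Phi_t(x,z)=\psi(txz)+\frac\alpha2\big(x+\log(1-x)\big)+\frac\kappa2\big(z+\log(1-z)\big).
\]
The threshold satisfies $\sqrt{\alpha+\kappa}\le\lambda_c<\infty$, and $\zeta_\star$ jumps
at $\lambda_c$. Every matrix method has vanishing alignment at every $\lambda$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:categorical}.\end{proof}

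This is the potential of tensor PCA in dimensions $p\times n\times m$. With the order
known, the views would reveal $M$ almost exactly and the threshold would be
$\sqrt\alpha$. The shift of the threshold, its discontinuous nature and the failure of
matrix methods are all caused by ignorance of the views.

\section{Conclusion and Perspectives}

Clustering from symmetric views is governed by the reconstruction of the latent noise.
A flat profile gives a spiked matrix problem, while a growing profile can give a true
tensor problem. Lipschitz views are of the first kind and can be learned efficiently at
no cost. Categorical views with many levels are of the second kind. Three questions
remain open. We attain the exact value $\zeta_\star$ only with arbitrarily weak side
information, although the threshold needs none. We prove no hardness result beyond matrix
methods for categorical views. Finally, views that mix the features of an individual lie
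outside our framework.

\appendix

\section{Proof of Theorem \ref{thm:equiv}}\label{app:equiv}

Write $\vartheta=(\mu,y)$ and $\theta=\mu y^\top\in\R^N$, so that
$\|\theta\|^2=N\sigma^2=\lambda n$. From now on, $k$ and $l$ index entries of $M$. The
entries of $\theta$ are uncorrelated, and
\begin{equation}\label{eq:moments}
\E[\theta_kM_l]=\sigma^2\mathbf 1_{k=l},\qquad
\E(\theta_kM_l)^2=\sigma^2+O(\sigma^4),\qquad
\E|\theta_kM_l|^j=O(\sigma^j)\quad(j=3,4).
\end{equation}
No constant in this appendix depends on $\gK$ or $S$.

\subsection{Shuffling the Entries}

Let $\pi$ be a uniform permutation independent of $(\vartheta,Z,S)$. Define $\xi$ by
$M=\xi\circ\pi$, and put $\Xi=(\vartheta,\xi)$. Draw $O'\sim\gK(\cdot\mid\xi)$ and set
$X=O'\circ\pi$. By the symmetry of $\gK$, the triple $(\vartheta,S,X)$ has the law of
model~\eqref{eq:model} and is independent of $\pi$. Therefore
\begin{equation}\label{eq:split}
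I(\vartheta;X\mid S)=I(\vartheta;O'\mid S)+I(\vartheta;\pi\mid O',S).
\end{equation}
Since $\xi$ is a permutation of $\theta$ plus independent standard Gaussian noise,
\begin{equation}\label{eq:capacity}
I(\vartheta;\xi)+I(\Xi;\pi)=I(\vartheta,\pi;\xi)\le N\sigma^2/2 .
\end{equation}

We reveal $\pi$ one value at a time. Let $\pi_{<k}=(\pi(1),\dots,\pi(k-1))$, let
$R_k=\pi(\{k,\dots,N\})$ be the set of unused indices, and let $K=N-k+1$ be its size.
Write $\av w$ for the average of $w(a)$ over $a\in R_k$. Define
\[
r_k(a)=K\,\Prob(\pi(k)=a\mid\Xi,\pi_{<k}),\qquad
b_k(a)=\theta_k\xi_a\mathbf 1_{|\theta_k\xi_a|\le1/2},\qquad
\Delta_k=\E\av{\gE(r_k,1+b_k)},
\]
where $\gE(x,z)=x\log(x/z)-x+z$. The function $\gE$ is jointly convex and is at least
$(\sqrt x-\sqrt z)^2$. Although $r_k$ is a ratio of permanents, the next lemma shows
that \eqref{eq:capacity} forces it to be close to $1+b_k$.

\begin{lemma}\label{lem:saturation}
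We have
\begin{equation}\label{eq:kappa}
\E\av{r_k\log r_k}=\sigma^2/2+\Delta_k+O(\sigma^3+\sigma^2/K).
\end{equation}
Moreover, $\sum_k\Delta_k$, $I(\vartheta;\xi)$ and $\max_kI(\Xi;R_k)$ are all $O(\sqrt n)$.
\end{lemma}

\begin{proof}
Since $\av{r_k}=1$,
\[
\Delta_k=\E\av{r_k\log r_k}-\E\log\big(1+b_k(\pi(k))\big)+\E\av{b_k}.
\]
As $\xi_{\pi(l)}=M_l$, \eqref{eq:moments} shows that the last two expectations are
$\sigma^2/2+O(\sigma^3)$ and $\sigma^2/K+O(\sigma^3)$. This proves \eqref{eq:kappa}. Its
left-hand side is $I(\Xi;\pi(k)\mid\pi_{<k})$, so summing over $k$ gives
\[
I(\Xi;\pi)=N\sigma^2/2+\sum_k\Delta_k+O(\sqrt n).
\]
Comparison with \eqref{eq:capacity} bounds $\sum_k\Delta_k$ and $I(\vartheta;\xi)$.

Next, $I(\Xi;\pi\mid R_k)=\sum_lI(\Xi;\pi(l)\mid R_k,\pi_{<l})$. For $l\ge k$, the terms
are those just computed. For $l<k$, the index $\pi(l)$ is uniform on
$\pi(\{l,\dots,k-1\})$ given $(R_k,\pi_{<l})$. The same computation on this set, with
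$\gE\ge0$, bounds the term from below by $\sigma^2/2-O(\sigma^3+\sigma^2/(k-l))$. Thus
$I(\Xi;\pi\mid R_k)\ge N\sigma^2/2-O(\sqrt n)$, and
$I(\Xi;R_k)=I(\Xi;\pi)-I(\Xi;\pi\mid R_k)=O(\sqrt n)$.
\end{proof}

\begin{lemma}\label{lem:sampling}
Let $w\in[-1,1]^N$ be random, with average $\bar w$ over $[N]$. Then
$\E(\av w-\bar w)^2\le4\big(I(w;R_k)+\log3\big)/K$.
\end{lemma}

\begin{proof}
Put $\delta=\av w-\bar w$. Under the product of the laws of $w$ and $R_k$, the bound of
\citet{hoeffding} for sampling without replacement gives
$\Prob(|\delta|>t)\le2e^{-Kt^2/2}$, whence $\E e^{K\delta^2/4}\le3$. The claim follows
from the Donsker--Varadhan inequality.
\end{proof}

\subsection{Information Carried by One Position}

Call an observation $A$ \emph{admissible} if it is independent of $\pi$ given $\Xi$. For
any data $\gD$, let $V_k(\gD)=\frac1N\E\|\E[\theta_k\xi\mid\gD]\|^2$.

\begin{lemma}\label{lem:position}
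There are numbers $\varepsilon_k$ with $\sum_k\varepsilon_k=O(n^{3/4})$ such that, for
every $k$, every admissible $A$ and $\gD=(A,\pi_{<k})$,
\[
\Big|I(\Xi;\pi(k)\mid\gD)-\tfrac12\big(\sigma^2-V_k(\gD)\big)\Big|\le\varepsilon_k .
\]
\end{lemma}

\begin{proof}
Let $\hat r=\E[r_k\mid\gD]$ and $\hat b=\E[b_k\mid\gD]$. By admissibility, $\pi(k)$ has
law $r_k/K$ given $(\Xi,\gD)$ and law $\hat r/K$ given $\gD$. Hence
\begin{equation}\label{eq:onestep}
I(\Xi;\pi(k)\mid\gD)=\E\av{r_k\log r_k}-\E\av{\gE(\hat r,1)} .
\end{equation}
We use the identity $\gE(x,1)=\gE(z,1)+(x-z)\log z+\gE(x,z)$ with $x=\hat r$ and
$z=1+\hat b\in[\frac12,\frac32]$. In this range,
$\gE(z,1)=\hat b^2/2+O(|\hat b|^3)$, $|\log z|\le2|\hat b|$ and
$|x-z|\le\gE(x,z)+3\gE(x,z)^{1/2}$. Jensen's inequality gives
$\E\av{\gE(\hat r,1+\hat b)}\le\Delta_k$ and $\E\av{|\hat b|^j}=O(\sigma^j)$ for $j=2,3$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:quadratic}
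\E\av{\gE(\hat r,1)}=\tfrac12\E\av{\hat b^2}+O\big(\sigma^3+\Delta_k+\sigma\sqrt{\Delta_k}\big).
\end{equation}

Let $\Xi'$ be a conditionally independent copy of $\Xi$ given $\gD$, and put
$w(a)=\theta_k\xi_a\theta'_k\xi'_a$. The truncation in $b_k$ has $L^2$ norm $O(\sigma^2)$,
so $\E\av{\hat b^2}=\E\av w+O(\sigma^3)$. On the other hand, $\E\bar w=V_k(\gD)$.
Conditional independence and admissibility give
\[
I(\Xi,\Xi';R_k)\le I(\pi_{<k};A,\Xi)+I(\pi_{<k};\Xi'\mid A,\Xi)
\le I(\pi_{<k};A,\Xi)+I(\pi_{<k};\Xi'\mid A)\le2I(\pi;\Xi)\le\lambda n .
\]
Outside an event of probability $n^{-\omega(1)}$, we have
$\|\theta\|_\infty\le\sigma\log n$ and $\|\xi\|_\infty\le\log n$, and likewise for $\Xi'$.
We set $w=0$ on that event, at a cost $O(n^{-10})$, and apply Lemma~\ref{lem:sampling} to
$w/(\sigma^2\log^4n)$. This gives
\[
\E\av{\hat b^2}=V_k(\gD)+O\big(\sigma^3+\sigma^2\sqrt{n/K}\,\log^4n\big).
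\]
Combine this with \eqref{eq:kappa}, \eqref{eq:onestep} and \eqref{eq:quadratic}. By
Lemma~\ref{lem:saturation}, the errors sum to
$O(\sqrt n\log^4n)+O\big(\sigma(N\sum_k\Delta_k)^{1/2}\big)=O(n^{3/4})$.
\end{proof}

\subsection{Replacing Positions by Gaussian Vectors}

Let $T'=\theta\otimes\xi/\sqrt N+G$, with rows $T'_k=\theta_k\xi/\sqrt N+g_k$. Given an
admissible $A$, set $\gD_k=(A,T'_{>k},\pi_{<k})$. By \eqref{eq:immse} and
\eqref{eq:moments},
\[
I(\Xi;T'_k\mid\gD_k)=\tfrac12\big(\sigma^2-V_k(\gD_k)\big)+O(\sigma^4).
\]
The observation $(A,T'_{>k})$ is admissible. Replacing $T'_k$ by $\pi(k)$ for
$k=1,\dots,N$ in turn, the chain rule and Lemma~\ref{lem:position} give
\begin{equation}\label{eq:lindeberg}
I(\Xi;\pi\mid A)-I(\Xi;T'\mid A)
=\sum_k\big[I(\Xi;\pi(k)\mid\gD_k)-I(\Xi;T'_k\mid\gD_k)\big]=O(n^{3/4}).
\end{equation}

\subsection{Passing to the Reference Model}

\begin{lemma}\label{lem:tv}
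The laws of $(\vartheta,\xi)$ and $(\vartheta,\xi^\circ)$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, we have $\|\theta\|_\infty\le\sigma\log n$ and
$|\sum_k\theta_k|\le\sigma\sqrt N\log n$. Fix such a $\theta$. By Lemma~\ref{lem:hnw}, it
suffices to show that $\chi^2(\bar P\,\|\,\gN(0,1+\sigma^2))=o(1/N)$. Let $H_j$ be the
orthonormal Hermite polynomials. By Mehler's formula, this divergence equals
\[
\sum_{j\ge1}\Big(\frac{\sigma^2}{1+\sigma^2}\Big)^{j}
\Big(\frac1N\sum_kH_j(\theta_k/\sigma)\Big)^2 .
\]
The first term is at most $\sigma^2\log^2n/N$. The second vanishes because
$\|\theta\|^2=N\sigma^2$. The three-term recurrence gives $|H_j(u)|\le(1+|u|)^j$, so the
remaining terms sum to $O(\sigma^6\log^6n)=o(1/N)$.
\end{proof}

\begin{lemma}\label{lem:continuity}
Write $J(x\mid A)=I(x;x+g\mid A)$. For $x,x',A,A'$ on a common probability space,
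\begin{enumerate}
\item[(a)] $|J(x\mid A)^{1/2}-J(x'\mid A)^{1/2}|\le(\frac12\E\|x-x'\|^2)^{1/2}$;
\item[(b)] if $A=A'$ on an event $E$, then
$|J(x\mid A)-J(x\mid A')|\le\log2+\frac12\E[\|x\|^2\mathbf 1_{E^c}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $x+g$ as the sum of $x'+\sqrt{1-\eta}\,g_1$ and $x-x'+\sqrt\eta\,g_2$. Data
processing and the concavity in \eqref{eq:immse} give
$J(x\mid A)\le J(x'\mid A)/(1-\eta)+\E\|x-x'\|^2/(2\eta)$. Optimize over $\eta\in(0,1)$.
(b) Conditioning on $\mathbf 1_E$ lowers each quantity by an amount in $[0,\log2]$. The
contributions of $E$ then agree, and those of $E^c$ lie in
$[0,\frac12\E[\|x\|^2\mathbf 1_{E^c}]]$.
\end{proof}

By Lemma~\ref{lem:tv}, we can couple the two models, with the same $(\vartheta,S)$, so that
$(\xi,O')=(\xi^\circ,O)$ with probability $1-o(1)$. Then $\E\|\xi/\sqrt N-v\|^2\to0$.
Lemma~\ref{lem:continuity} and \eqref{eq:lindeberg} yield
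\begin{equation}\label{eq:joint}
I(\Xi;\pi\mid O',S)=I(\vartheta,v;T\mid O,S)+o(n).
\end{equation}
Subtracting the same identity with $S$ replaced by $(S,\vartheta)$ gives
$I(\vartheta;\pi\mid O',S)=I(\vartheta;T\mid O,S)+o(n)$. Finally,
$I(\vartheta;O'\mid S)\le I(\vartheta;\xi)=O(\sqrt n)$, and \eqref{eq:split} proves the
theorem.\qed

\section{Proof of Theorem \ref{thm:formula}}\label{app:formula}

\subsection{Free Energy of a Tensor Product}

A \emph{source} $(u,A)$ consists, for each $n$, of a random unit vector $u$ of any finite
dimension and an observation $A$. For $Y=\sqrt{n\gamma}\,u+g$, define the likelihood ratio
\[
\gZ(\gamma)=\int\exp\big(\sqrt{n\gamma}\,Y^\top u'-n\gamma/2\big)\,\Prob(\mathrm du'\mid A),
\qquad\text{so that}\quad I(u;Y\mid A)=\frac{n\gamma}2-\E\log\gZ(\gamma).
\]
The source has \emph{free energy} $\varphi$ if $\frac1n\log\gZ(\gamma)\to\varphi(\gamma)$ in
probability for every $\gamma\ge0$. We put $\varphi^*(z)=\sup_{s\ge0}[sz/2-\varphi(s)]$.

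We use two standard facts. First, given $(u,A)$, the variable $\frac1n\log\gZ(\gamma)$ has
variance at most $\gamma/n$, by the Gaussian Poincar\'e inequality. Its conditional mean is
$\frac32$-Lipschitz in $\gamma$, by Gaussian integration by parts. Convergence therefore
also holds in $L^1$, and by \eqref{eq:immse}, $\varphi$ is convex with slopes in
$[0,\frac12]$. Second, realize the channels jointly as $\sqrt n\,\gamma u$ plus a Brownian
motion at time $\gamma$. The posterior mean $\hat u_\gamma$ is then a martingale, and the
innovations representation \citep[Chapter 7]{liptser} reads
\begin{equation}\label{eq:innovation}
\frac1n\log\gZ(\gamma)=\frac12\int_0^\gamma\|\hat u_t\|^2\,\mathrm dt
+\frac1{\sqrt n}\int_0^\gamma\hat u_t^\top\mathrm d\beta_t
\end{equation}
for a Brownian motion $\beta$. The last term has variance at most $\gamma/n$.

\begin{proposition}\label{prop:product}
Let $(u,A)$ and $(v,A')$ be independent sources with free energies $\varphi$ and $\chi$.
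Then $(u\otimes v,(A,A'))$ has free energy
$t\mapsto\max_{z\in[0,1]}[\varphi(tz)-\chi^*(z)]$.
\end{proposition}

\begin{proof}
Fix $t_0>0$. Observe $u\otimes v$, $u$ and $v$ through independent Gaussian channels with
parameters $(t,\gamma,s)\in[0,t_0+2]^3$, scaled as above. Let $n\ell(t,\gamma,s)$ be the
logarithm of the joint likelihood ratio given $(A,A')$.

\emph{Step 1: enforcing concentration.} Let $\bar\ell=\E[\ell\mid u,v,A,A']$. As above,
$\ell-\bar\ell$ has conditional variance $O(1/n)$. The random function $\bar\ell$ vanishes at
the origin and is $\frac32$-Lipschitz in each variable. Such functions form a compact set for
the supremum norm. Partition it into at most $\sqrt n$ Borel cells of diameter $o(1)$, and let
$C$ be the cell containing $\bar\ell$.

At $t=0$ the likelihood ratio factorizes, so $\bar\ell(0,\gamma,s)\to\varphi(\gamma)+\chi(s)$
uniformly, in probability. Call a cell \emph{good} if it has probability at least $1/n$ and its
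elements are within $\eta_n$ of $\varphi+\chi$ on the face $t=0$. If $\eta_n\to0$ slowly
enough, $C$ is good with probability $1-o(1)$.

Fix any sequence of good cells $c$ and condition on $C=c$. This changes the law of
$(u,v,A,A')$ but not the Gaussian channels. By Bayes' rule, the likelihood ratio of the
conditioned model is given by
\[
\ell^c=\ell+\frac1n\log\frac{\Prob(C=c\mid A,A',\text{channel outputs})}{\Prob(C=c\mid A,A')} .
\]
For any $\sigma$-field $\mathcal G$ and $w>0$, we have
$\Prob\big(\Prob(C=c\mid\mathcal G)\le e^{-w}\mid C=c\big)\le ne^{-w}$. From now on,
expectations are conditional on $C=c$. It follows that $\E|\ell^c-\ell|=O(\log n/n)$. Setting
$\Psi=\E\ell^c$, we obtain, uniformly in the parameters,
\begin{equation}\label{eq:concentration}
\E|\ell^c-\Psi|+\E|\ell-\Psi|\to0,\qquad\Psi(0,\gamma,s)\to\varphi(\gamma)+\chi(s).
\end{equation}
It remains to show that $\Psi(t_0,0,0)$ converges to the stated value.

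\emph{Step 2: concentration of one overlap.} Let $(u',v')$ be a posterior sample in the
conditioned model. Put $Q_u=u^\top u'$, $Q_v=v^\top v'$ and $a=\E Q_u=\E\|\hat u\|^2$. By
\eqref{eq:immse},
\[
2\partial_t\Psi=\E[Q_uQ_v],\qquad2\partial_\gamma\Psi=a,\qquad2\partial_s\Psi=\E Q_v .
\]
The function $a$ takes values in $[0,1]$, is continuous, and is smooth and nondecreasing in
$\gamma,s>0$. We claim that
\begin{equation}\label{eq:overlap}
\sup_{t,s}\int_0^{t_0+1}\E|Q_u-a|\,\mathrm d\gamma\to0 .
\end{equation}
Fix $t$ and $s$, and let $\Sigma$ be the posterior covariance of $u$. By \eqref{eq:immse},
\[
\E(Q_u-\|\hat u\|^2)^2=\E[\Tr\Sigma^2+2\hat u^\top\Sigma\hat u]
\le3(\E\Tr\Sigma^2)^{1/2}=3(\partial_\gamma a/n)^{1/2},
\]
whose integral in $\gamma$ tends to zero. Next, let $\delta\in(0,1)$. By
\eqref{eq:innovation} and \eqref{eq:concentration}, the integral of $\|\hat u\|^2-a$ over
$[\gamma,\gamma+\delta]$ tends to zero in $L^1$. For $\gamma'\ge\gamma$, the martingale
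property gives
$\E\big|\|\hat u_{\gamma'}\|^2-\|\hat u_\gamma\|^2\big|\le2(a(\gamma')-a(\gamma))^{1/2}$. Hence
\[
\E\big|\|\hat u_\gamma\|^2-a(\gamma)\big|\le3\big(a(\gamma+\delta)-a(\gamma)\big)^{1/2}+o(1)/\delta .
\]
The first term on the right has integral $O(\sqrt\delta)$. Letting $n\to\infty$ and then
$\delta\to0$ proves \eqref{eq:overlap}.

\emph{Step 3: adaptive interpolation.} Let $h:[0,1]\to[0,1]$ be smooth and nondecreasing, and
let $\eta\in(0,\frac12)$. For $\tau\in[0,t_0]$, solve
\[
\dot\gamma=h(a),\qquad\dot s=a,\qquad a=a(t_0-\tau,\gamma,s),\qquad
(\gamma(0),s(0))\in[\eta,2\eta]^2 .
\]
Along this path,
$\frac{\mathrm d}{\mathrm d\tau}\Psi(t_0-\tau,\gamma,s)=\frac12ah(a)-\frac12\E[(Q_u-a)Q_v]$.
The vector field has nonnegative divergence, so its flow is injective with Jacobian at least
$1$. By a change of variables and \eqref{eq:overlap}, the average of
$\int_0^{t_0}\E|Q_u-a|\,\mathrm d\tau$ over the initial conditions tends to zero. For a suitable
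initial condition, we therefore have
\[
\Psi(t_0,0,0)=\varphi\Big(\int_0^{t_0}h(a)\,\mathrm d\tau\Big)
+\chi\Big(\int_0^{t_0}a\,\mathrm d\tau\Big)
-\frac12\int_0^{t_0}ah(a)\,\mathrm d\tau+O(\eta)+o(1).
\]
With $h\equiv z$, the main terms are at least $\varphi(t_0z)-\chi^*(z)$, which gives the lower
bound. For the upper bound, mollify $\chi$ into a smooth convex $\chi_\eta$ with slopes in
$[0,\frac12]$ and $|\chi_\eta-\chi|\le\eta$ on $[0,\infty)$. Take $h(a)=2\chi_\eta'(t_0a)$, so
that $\chi_\eta(t_0a)-t_0ah(a)/2=-\chi_\eta^*(h(a))$. By Jensen's inequality, the main terms
are at most
\[
\frac1{t_0}\int_0^{t_0}\big[\varphi(t_0h(a))-\chi^*(h(a))\big]\,\mathrm d\tau+2\eta .
\]
Letting $n\to\infty$ and then $\eta\to0$ completes the proof.
\end{proof}

\subsection{Mutual Information}

Let $S_\varepsilon=\sqrt\varepsilon\,y+g$ with $\varepsilon\ge0$. We have three independent sources.
\begin{itemize}
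\item By the law of large numbers, $(y/\sqrt n,S_\varepsilon)$ has free energy
$\gamma\mapsto\psi(\gamma+\varepsilon)-\psi(\varepsilon)$.
\item For $\mu/\sqrt\lambda$, with no observation, $\gZ(s)$ depends only on
$\|Y\|^2/n\to s+\alpha$. Laplace's method gives the free energy
\begin{equation}\label{eq:sphere}
\chi_\alpha(s)=\max_{|w|<1}\Big[w\sqrt{s(s+\alpha)}+\frac\alpha2\log(1-w^2)\Big]-\frac s2
=\frac s2-\frac\alpha2\log\Big(1+\frac s\alpha\Big),
\end{equation}
with conjugate $\chi_\alpha^*(x)=-\frac\alpha2(x+\log(1-x))$.
\item By \eqref{eq:innovation}, $(v,O)$ has free energy $s\mapsto\frac12\int_0^sq$, with
conjugate $c$.
\end{itemize}
Define $F_\varepsilon$ like $F(\lambda)$, with $\psi(\lambda xz+\varepsilon)$ in place of
$\psi(\lambda xz)$. Two applications of Proposition~\ref{prop:product} give
\begin{equation}\label{eq:total}
\tfrac1nI(\vartheta,v;T\mid O,S_\varepsilon)\to\lambda/2-F_\varepsilon+\psi(\varepsilon).
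\end{equation}
Given $\vartheta$, the tensor $T$ is equivalent to $\sqrt{n\lambda}\,v+g$, so
$\frac1nI(v;T\mid O,\vartheta)\to\frac\lambda2-\frac12\int_0^\lambda q$. Subtracting and using
Theorem~\ref{thm:equiv}, we get
\begin{equation}\label{eq:side}
\frac1nI(\vartheta;X\mid S_\varepsilon)\to\frac12\int_0^\lambda q-F_\varepsilon+\psi(\varepsilon).
\end{equation}
The case $\varepsilon=0$ is (i).

\subsection{Alignment and Threshold}

Since $I(y;S_\varepsilon)=n(\varepsilon/2-\psi(\varepsilon))$, the chain rule and
\eqref{eq:side} give
\begin{equation}\label{eq:labels}
\tfrac1nI(y;S_\varepsilon\mid X)\to\varepsilon/2-(F_\varepsilon-F_0).
\end{equation}
The function $\varepsilon\mapsto F_\varepsilon$ is convex, and by the envelope theorem its right
derivative at $0$ is $\zeta_\star/2$.

Let $\hat y$ be a unit-norm estimator, with any randomization included in $X$. The integer
$U=\lfloor\hat y^\top y\rfloor$ takes $O(\sqrt n)$ values, so
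\[
I(y;S_\varepsilon\mid X)\le O(\log n)+\tfrac\varepsilon2\E\|y-U\hat y\|^2
\le O(\log n)+\tfrac\varepsilon2\big(n+1-\E(\hat y^\top y)^2\big).
\]
By \eqref{eq:labels}, the expected alignment is at most
$2(F_\varepsilon-F_0)/\varepsilon+o(1)$. Letting $\varepsilon\to0$ gives the upper bound in
(ii). Conversely, let $\bar y=\E[y\mid X,S_\varepsilon]$. By \eqref{eq:immse},
$I(y;S_\varepsilon\mid X)\ge\frac\varepsilon2(n-\E\|\bar y\|^2)$. The expected alignment of
$\bar y/\|\bar y\|$ is therefore at least
$\E\|\bar y\|^2/n\ge2(F_\varepsilon-F_0)/\varepsilon-o(1)\ge\zeta_\star-o(1)$.

Suppose that $\lambda<\lambda_c$. A maximizer of $\Phi_\lambda$ with $xz>0$ would give
$F(t)>0$ for all $t>\lambda$, because $\psi$ is strictly increasing. Hence all maximizers have
$xz=0$, and $\zeta_\star=0$.

Suppose that $\lambda>\lambda_c$, so that $F(\lambda)>0$. Lemma~\ref{lem:position} with $A=O'$,
together with \eqref{eq:joint} and \eqref{eq:total}, gives
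$\sum_kV_k(O',\pi_{<k})=2nF(\lambda)+o(n)$. Let $\Xi'$ be a posterior sample given $(O',\pi)$.
Its label vector $y'$ is a sample from the law of $y$ given $X$. By Jensen's inequality and
Cauchy--Schwarz,
\[
2nF(\lambda)+o(n)\le\sum_kV_k(O',\pi)
=\frac1N\E\big[(\mu^\top\mu')(y^\top y')(\xi^\top\xi')\big]
\le(\lambda+o(1))\big(\E(y^\top y')^2\big)^{1/2}.
\]
Thus $y'/\sqrt n$ has expected alignment at least $(2F(\lambda)/\lambda)^2-o(1)$, which proves
(iii).\qed

\section{Proof of Theorem \ref{thm:matrix}}\label{app:matrix}

\subsection{Coupling with a Spiked Matrix}

We keep the notation of Appendix~\ref{app:equiv}. Let $d=D(O')$, which is admissible, and let
$\nu$ be the empirical law of its entries. By symmetry we may take $D(X)=d\circ\pi$, and then
$\rho=d^\top\xi/N$. We construct a matrix $\Gamma$ whose entries are i.i.d.\ with law $\nu$
given $(\Xi,d)$, and such that
\begin{equation}\label{eq:coupling}
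s_1\big(D(X)-\rho\,\mu y^\top-\Gamma\big)=o_{\Prob}(\sqrt n).
\end{equation}

Let $\gF_k$ be generated by $(\Xi,d,\pi_{<k},\Gamma_{<k})$. Given $\gF_k$, the index $\pi(k)$
has law $r_k/K$. Let $\delta_k$ be the Wasserstein-1 distance between the conditional law of
$d_{\pi(k)}$ and $\nu$. Using fresh randomness, draw $\Gamma_k$ from an optimal coupling of
these two laws. Then $\Gamma_k$ has law $\nu$ given $\gF_k$, as required. Write
\[
d_{\pi(k)}=\Gamma_k+c_k+e_k,\qquad c_k=\E[d_{\pi(k)}\mid\gF_k]=\av{r_kd}.
\]
The $e_k$ are martingale differences, bounded by $3B$, with conditional variances at most
$2B\delta_k$.

\emph{Conditional means.} Cauchy--Schwarz and $\gE(x,z)\ge(\sqrt x-\sqrt z)^2$ give
\begin{equation}\label{eq:l1}
\E\big[\av{|r_k-1-b_k|}^2\big]\le5\Delta_k .
\end{equation}
The vector $(1+b_k)d$ is a bounded function of $(\Xi,d)$. Its average over $[N]$ is
$\rho\theta_k$, up to a truncation error with second moment $O(\sigma^4)$. Moreover,
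$I(\Xi,d;R_k)=I(\Xi;R_k)=O(\sqrt n)$. Lemmas~\ref{lem:saturation} and~\ref{lem:sampling} then give
\[
\sum_k\E(c_k-\rho\theta_k)^2\le C\sum_k\big(\Delta_k+\sigma^4+\sqrt n/K\big)=O(\sqrt n\log n).
\]
So the matrix $(c_k-\rho\theta_k)_k$ has Frobenius norm $o_{\Prob}(\sqrt n)$.

\emph{Martingale part.} Let $\nu_k$ be the empirical law of $(d_a)_{a\in R_k}$. Then
\[
\delta_k\le B\av{|r_k-1-b_k|}+B\av{|b_k|}
+\int_{-B}^B\big|\nu_k(-\infty,t]-\nu(-\infty,t]\big|\,\mathrm dt .
\]
The first term has second moment $O(\Delta_k)$ by \eqref{eq:l1}. The second has fourth moment
$O(\sigma^4)$. The third has second moment $O(\sqrt n/K)$ by Lemma~\ref{lem:sampling}. For fixed
$\delta>0$, Markov's inequality gives $\sum_k\Prob(\delta_k>\delta)=O(\sqrt n\log n)$. Hence the
matrix $(e_k\mathbf 1_{\delta_k>\delta})_k$ has Frobenius norm $o_{\Prob}(\sqrt n)$.

On the event $\{\delta_k\le\delta\}\in\gF_k$, for every real $t$,
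\[
\log\E[\exp(te_k)\mid\gF_k]\le\min\big(B\delta t^2\exp(3B|t|),\,3B|t|\big)\le\tau(\delta)\,t^2,
\]
where $\tau(\delta)\to0$ as $\delta\to0$. For any pair of unit vectors, the bilinear form of the
matrix $(e_k\mathbf 1_{\delta_k\le\delta})_k$ is therefore sub-Gaussian with variance proxy
$2\tau(\delta)$. A union bound over $\frac14$-nets shows that its operator norm is at most
$C\sqrt{\tau(\delta)n}$ with probability $1-o(1)$. Letting $\delta\to0$ proves
\eqref{eq:coupling}.

\subsection{Singular Value and Alignment}

Condition on $(\Xi,d)$. Since $|\rho|\le\|\xi\|/\sqrt N$, we may pass to subsequences along
which $\lambda\rho^2\to\gamma$. Lemma~\ref{lem:bbp} and \eqref{eq:coupling} give the limit of
$s_1$. For $\gamma>\sqrt\alpha$ they also give the alignment, because $s_1-s_2$ is then of order
$\sqrt n$.

For $\gamma\le\sqrt\alpha$, append to $D(X)$ a row equal to $ty^\top$ plus fresh i.i.d.\ entries
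of law $\nu$. The new matrix has the form \eqref{eq:coupling} with spike strength $\gamma+t^2$.
Applying it to $\hat y$ shows that
\[
t^2(\hat y^\top y)^2/n\le\Lambda(\gamma+t^2)-\Lambda(\gamma)+o_{\Prob}(1)=O(t^4)+o_{\Prob}(1).
\]
Letting $t\to0$, the alignment vanishes.

Finally, by Lemma~\ref{lem:tv}, we may compute $\rho$ in the reference model. There
$\rho=w^\top v+o_{\Prob}(1)$, where $w=D(O)/\sqrt N$ is a unit vector, independent of $v$ given
$O$. The observation $\sqrt{ns}\,v+g$ determines $w^\top v$ with mean square error at most
$1/(ns)$, so $w^\top(v-\hat v_s)\to0$ in $L^2$. Hence
$\rho^2\le\|\hat v_s\|^2+o_{\Prob}(1)$ for every $s>0$.\qed

\section{Proof of Theorem \ref{thm:lipschitz} and Proposition \ref{prop:many}}\label{app:lipschitz}

\subsection{Preliminary Results}

\begin{lemma}\label{lem:profile}
Suppose that, for every $s>0$, $\liminf\E\|v-\hat v_s\|^2\ge1-q(s)$, and some function $\tilde v$
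of $(O,\sqrt{ns}\,v+g)$ satisfies $\E\|v-\tilde v\|^2\to1-q(s)$ and $\|\tilde v\|^2\to q(s)$ in
probability. Then the profile is $q$. The first condition holds if $q$ is continuous and
$\frac1nI(v;\sqrt{ns}\,v+g\mid O)\to\frac12\int_0^s(1-q)$ for all $s$.
\end{lemma}

\begin{proof}
We have $\E\|\tilde v-\hat v_s\|^2=\E\|v-\tilde v\|^2-\E\|v-\hat v_s\|^2\to0$. The last claim
follows from \eqref{eq:immse} and the convergence of derivatives of concave functions.
\end{proof}

\begin{lemma}\label{lem:modulus}
There is a function $\omega$, independent of the dimension and with $\omega(0^+)=0$, such that
$|q_f-q_{\tilde f}|\le\omega\big(\E\|f(Z_0)-\tilde f(Z_0)\|\big)$ for any two curves $f,\tilde f$.
\end{lemma}

\begin{proof}
Let $\delta=\E\|f(Z_0)-\tilde f(Z_0)\|$. Given $Z_0$, couple the two noisy outputs optimally, so
that they differ with probability at most $\delta$. Clip the posterior mean for $f$ at $\pm b$.
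By Jensen's inequality, this raises its mean square error $1-q_f$ by at most
$\E(|Z_0|-b)_+^2$. Applying the clipped estimator to the other output adds at most
$C(1+b^2)\sqrt\delta$, by Cauchy--Schwarz. Take $b=\delta^{-1/8}$, then exchange $f$ and
$\tilde f$.
\end{proof}

In the reference model, the fibers are i.i.d.\ copies of $f^\circ(Z_0)+g$, where
$f^\circ(t)=f(\sqrt{1+\sigma^2}\,t)$. For large $n$ this curve is $2L$-Lipschitz, and
$q_{f^\circ}\to q_0$ by Lemma~\ref{lem:modulus}.

\subsection{Known Views}

The pairs $(\xi^\circ_a,O_a)$ are independent and $ns/N\to0$. By \eqref{eq:immse},
$\frac1nI(\xi^\circ;\sqrt{ns/N}\,\xi^\circ+g\mid O)\to s(1-q_0)/2$.
Lemma~\ref{lem:continuity}(a) lets us replace $\xi^\circ/\sqrt N$ by $v$. By the law of large
numbers, $\tilde v=\E[\xi^\circ\mid O]/\sqrt N$ satisfies the conditions of
Lemma~\ref{lem:profile} with $q\equiv q_0$. Part (i) follows from Theorem~\ref{thm:formula} and
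\eqref{eq:flat}.

\subsection{Unknown Views}

The algorithm uses an integer $r$ and a finite list $\mathcal H$ of functions $\R^r\to\R$, both
chosen below. Adding views of pure noise if necessary, we assume that $m\ge r$.
\begin{enumerate}
\item Draw $N_0=\lceil\sqrt{mN}\rceil$ fibers uniformly without replacement. Compute their mean
$\bar X$ and the matrix $U\in\R^{m\times r}$ of the top $r$ eigenvectors of their covariance.
\item For each $\phi\in\mathcal H$, apply $x\mapsto\phi(U^\top(x-\bar X))$ to all fibers and
standardize the resulting $p\times n$ matrix.
\item Keep the matrix with the largest $s_1$ and return its top right singular vector.
\end{enumerate}
Steps 1 and 2 commute in law with permutations. Let $\rho_\phi$ be the correlation obtained with
$\phi$. By Lemma~\ref{lem:tv}, we may study it in the reference model.

\emph{Choice of $r$.} Let $\Sigma$ be the covariance of $f^\circ(Z_0)$. The Hermite expansion
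$f^\circ=\sum_ja_jH_j$ satisfies $\sum_jj\|a_j\|^2\le4L^2$, so the eigenvalues of $\Sigma$ beyond
the $r$-th sum to at most $4L^2/r$. The centered fibers are sub-Gaussian with norm $O(1+L)$, and
$m/N_0\to0$. Hence $\|\bar X-\E f^\circ(Z_0)\|=o_{\Prob}(1)$, and the sample covariance is within
$o_{\Prob}(1)$ of $I_m+\Sigma$ in operator norm \citep[Theorem 4.7.1]{vershynin}. Consequently,
\[
\Tr\big[(I_m-UU^\top)\Sigma\big]\le4L^2/r+o_{\Prob}(1).
\]
Let $f_U=U^\top(f^\circ-\bar X)$. The quantity $q_f$ is unchanged by translations and isometric
embeddings of the curve. Lemma~\ref{lem:modulus} thus provides $r=r(\varepsilon,L)$ such that
$q_{f_U}\ge q_0-\varepsilon/2$ with probability $1-o(1)$.

\emph{Choice of $\mathcal H$.} With probability $1-o(1)$, $f_U$ belongs to the set $\mathcal C$ of
$2L$-Lipschitz curves $\tilde f:\R\to\R^r$ with $\|\E\tilde f(Z_0)\|\le1$. This set is compact in
Gaussian $L^2$. Consider functions $\phi$ that are nonzero, continuous, compactly supported and
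piecewise linear with rational data. Let $\varrho(\phi,\tilde f)$ be the correlation coefficient
of $Z_0$ and $\phi(\tilde f(Z_0)+g)$. The variance of the latter is positive and continuous in
$\tilde f$, hence bounded below on $\mathcal C$, and $\varrho$ is continuous in $\tilde f$. By
density, $\sup_\phi\varrho(\phi,\tilde f)^2=q_{\tilde f}$, which is continuous by
Lemma~\ref{lem:modulus}. Compactness gives a finite list $\mathcal H=\mathcal H(\varepsilon,L)$
such that
\[
\max_{\phi\in\mathcal H}\varrho(\phi,\tilde f)^2\ge q_{\tilde f}-\varepsilon/2
\qquad\text{for all }\tilde f\in\mathcal C .
\]

\emph{Conclusion.} Step 1 uses $o(N)$ fibers. Given these, the other projected fibers are i.i.d.\
copies of $f_U(Z_0)+g$. By the law of large numbers,
$\max_\phi\rho_\phi^2\ge q_0-\varepsilon-o_{\Prob}(1)$, and the standardized matrices are bounded
by a constant with probability $1-o(1)$. For the analysis, replace them on the exceptional event
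by a random permutation of a fixed bounded standardized vector. They are then denoisers, and
Theorem~\ref{thm:matrix} applies to each of them.

If $\lambda(q_0-\varepsilon)\le\sqrt\alpha$, there is nothing to prove. Otherwise, since $\Lambda$
is strictly increasing beyond $\sqrt\alpha$, the matrix kept in Step 3 has
$\rho_\phi^2\ge q_0-\varepsilon-o_{\Prob}(1)$. As $\zeta$ is continuous and nondecreasing, (ii)
follows.\qed

\subsection{Proof of Proposition \ref{prop:many}}

Here $O=h\,\xi^{\circ\top}+G$ is a spiked matrix of size $m\times N$. If $b^4>\delta$,
Lemma~\ref{lem:bbp} shows that its top right singular vector has squared inner product
$q_\delta+o_{\Prob}(1)$ with $v$. We fix its sign using $\sqrt{ns}\,v+g$ and multiply it by
$\sqrt{q_\delta}$ to obtain $\tilde v$. If $b^4\le\delta$, we take $\tilde v=0$. It remains to
check the first condition of Lemma~\ref{lem:profile}.

Fix $t>b^2$ and $\varepsilon>0$. Reveal $\|\xi^\circ\|$, replace $O$ by
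$\tilde O=\sqrt{Nt}\,(h/b)v^\top+G$, and replace $\sqrt{ns}\,v+g$ by
$S_\varepsilon=\sqrt{N\varepsilon}\,v+g$. Outside an event of vanishing probability, the old
observations can be simulated from the new ones. Now apply Proposition~\ref{prop:product}, with $N$
in place of $n$, to the sources $(v,S_\varepsilon)$ and $h/b$. By \eqref{eq:sphere}, their free
energies are $\chi_1(\cdot+\varepsilon)-\chi_1(\varepsilon)$ and $\chi_\delta$. The chain rule gives
\[
\tfrac1NI(v;S_\varepsilon\mid\tilde O)\to\tfrac\varepsilon2-(\tilde F_\varepsilon-\tilde F_0),
\qquad\tilde F_\varepsilon=\max_x\big[\chi_1(tx+\varepsilon)-\chi_\delta^*(x)\big].
\]
At $\varepsilon=0$, the derivative of the bracket in $x$ is
$\frac x2\big(\frac{t^2}{1+tx}-\frac\delta{1-x}\big)$. The unique maximizer is therefore
$x=(t^2-\delta)_+/(t^2+\delta t)$, and $2\chi_1'(tx)=(t^2-\delta)_+/(t^2+t)$. By
\eqref{eq:immse} and concavity,
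\[
\liminf\E\|v-\hat v_s\|^2\ge1-2(\tilde F_{2\varepsilon}-\tilde F_\varepsilon)/\varepsilon .
\]
Letting $\varepsilon\to0$ and then $t\to b^2$, the right-hand side tends to $1-q_\delta$.\qed

\section{Proof of Theorem \ref{thm:categorical}}\label{app:categorical}

\subsection{Reconstruction Profile}

Let $w_j$ be the conditional mean of $Z_0$ on the interval reported as category $j$. The vector
$w\in\R^m$ is a uniform permutation of a fixed vector, and $\|w\|_\infty^2=O(\log m)$. In the
reference model, let $N_j$ be the number of entries in category $j$. Let $U\in\R^{N\times m}$ have
as columns the normalized indicators of the categories, completed to an orthonormal family if some
category is empty. The matrix $U$ is a function of $O$.

If $\xi^\circ$ had unit variance, the categories would be i.i.d.\ uniform whatever $w$. The
Kullback--Leibler divergence of $\gN(0,1+\sigma^2)$ from $\gN(0,1)$ is $O(\sigma^4)$. Therefore
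\[
I(w;O)=O(N\sigma^4)=O(1),\qquad
\E\sum_j\Big(\sqrt{N_j/N}-1/\sqrt m\Big)^2=O(m/N+\sigma^4).
\]
The mean square quantization error tends to zero as $m\to\infty$. With the second estimate, this
gives $\E\|v-Uw/\sqrt m\|^2\to0$. Moreover, matching ranks couples $w$ with a standard Gaussian
vector $w'\in\R^m$ such that $\E\|w-w'\|^2=o(m)$. We use Lemma~\ref{lem:continuity}(a), then the
bound on $I(w;O)$, then Lemma~\ref{lem:continuity}(a) again:
\begin{align*}
I(v;\sqrt{ns}\,v+g\mid O)&=I(w;\sqrt{ns/m}\,w+g\mid O)+o(n)\\
&=I(w;\sqrt{ns/m}\,w+g)+o(n)=\frac m2\log\Big(1+\frac{ns}m\Big)+o(n).
\end{align*}
Divided by $n$, this tends to $\frac12\int_0^s(1-q)$ with $q(s)=s/(\kappa+s)$. The estimator
$\tilde v=q(s)\,UU^\top(v+g/\sqrt{ns})$ has squared norm tending to $q(s)^2(1+\kappa/s)=q(s)$. Its
mean square error tends to $(1-q(s))^2+q(s)^2\kappa/s=1-q(s)$. By Lemma~\ref{lem:profile}, the
profile is $q$. Since $\frac12\int_0^sq=\chi_\kappa(s)$, we have $c=\chi_\kappa^*$, which gives the
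stated potential.

\subsection{Phase Transition}

The threshold is finite because $\psi(r)\to\infty$ as $r\to\infty$. If $\Phi_t(x,z)>0$, the bounds
preceding \eqref{eq:flat} give $t^2x^2z^2>\alpha x^2+\kappa z^2$. Dividing by $x^2z^2$ yields
$t^2>\alpha+\kappa$, so $\lambda_c\ge\sqrt{\alpha+\kappa}$. The inequality of arithmetic and
geometric means also yields $txz>2\sqrt{\alpha\kappa}/t$. Hence
$\zeta_\star\ge2\psi'(2\sqrt{\alpha\kappa}/\lambda)$ for $\lambda>\lambda_c$, whereas
$\zeta_\star=0$ for $\lambda<\lambda_c$. Finally, $q(0^+)=0$, so every matrix method fails by
Theorem~\ref{thm:matrix}.\qed

\end{document}
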